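# The Replay Database Is Nearly Incompressible: A Worst-Case Memory Threshold for Linear-Gaussian Actors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experience replay stores raw interaction data. A sequential learner keeps only a summary, such as actor weights, a critic, or a Fisher matrix. This paper determines how large the summary must be, in the worst case over environments, to find an $\varepsilon$-best Gaussian policy whose mean is linear in $d$ parameters. An episode contains a fixed number $D$ of scalar actions, returns lie in $[0,1]$, and features are sub-Gaussian. Let $\kappa$ be the ratio of the parameter radius to the exploration noise. We assume that $d$ and $\kappa$ are large, $\varepsilon\le 1/16$, and $\kappa/\varepsilon\le e^{cd}$. Up to logarithmic factors, replay with truncated importance sampling and unrestricted computation succeeds with $N=d\kappa^D/\varepsilon^2$ episodes, which is optimal, and with $Nd$ bits. We prove that every learner with at most $cNd$ bits needs $\exp(c\min\{d,\kappa^2\})$ episodes. For $\kappa\ge\sqrt d$, a learner must therefore either hold nearly as many bits as the whole database or interact for an exponentially long time. The proof rests on a general memory bound for learners that choose their actions, governed by the mean square of the reward signal rather than by its amplitude.

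*Key words:* reinforcement learning, experience replay, importance sampling, memory–sample tradeoffs

## 1. Introduction

A reinforcement learning algorithm can use an observation once and discard it, or store it and return to it later. Wawrzyński (2009) calls algorithms of the first kind *sequential*. He added experience replay (Lin, 1992) to sequential Actor-Critics, corrected the old data by truncated importance sampling, and observed ten- to twentyfold savings of interaction with Gaussian actors. He also suggested that efficient learning has to be non-sequential. His analysis concerns the bias and variance of the replayed estimators and leaves that suggestion open.

The suggestion is not self-evident. A sequential algorithm has memory too, and its critic, traces, or learned model might retain everything of value in far less space than the data occupy. In finite problems, Q-learning is sample-efficient without any database (Jin et al., 2018). Carefully designed sequential methods also compete with replay on standard benchmarks (Elsayed et al., 2024). To show that a database is needed, one has to exclude every smaller summary.

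What can be achieved with a database is well understood. Importance sampling evaluates a whole class of policies on one set of episodes (Kearns et al., 2000; Peshkin & Shelton, 2002). With continuous actions, its cost grows with the ratio of the action range to the width of the policy (Krishnamurthy et al., 2020). These results count episodes and do not say how much of them must be remembered.

Lower bounds on memory come from another line of work. Raz (2016) proved that learning a parity of $d$ bits takes order $d^2$ memory or exponentially many examples. Garg et al. (2018) extended this to all problems with an extractor property. For labels that are correct with advantage $\varepsilon$, Garg et al. (2021) obtained $d^2/\varepsilon$ and conjectured $d^2/\varepsilon^2$. That conjecture was recently proved in arXiv:2612.49123, the closest predecessor of this paper. For Gaussian linear regression, subquadratic memory is known to cost a factor that grows with the required precision (Sharan et al., 2019; OpenAI, 2026).

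The bounds for noisy labels are expressed through the amplitude of the signal. In policy search the amplitude can be constant while almost every episode is uninformative, because the actions tried were not those of the good policy. This is what makes the database large. The question is whether the learner can avoid paying memory for the uninformative episodes.

### 1.1. Contribution

We show that in the worst case it cannot.

- For linear-Gaussian actors with a fixed episode length and action dimension, Theorem 1 locates a memory threshold up to logarithmic factors. It equals the size of a database holding the minimax number of episodes. Below it, $\exp(c\min\{d,\kappa^2\})$ episodes are needed. The parameter ranges are those in the abstract.

- Theorem 2 is a general bound for learners that choose actions. Under an extractor-type condition of strength $k$, the required memory is of order $k^2/\chi$, where $\chi$ bounds the mean square of the signal. This is the source of the factor $\kappa^D$, which a bound in terms of amplitude does not contain.

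- The proof associates with any memory state a short list of raw samples, and bounds what the state reveals by what such a list can reveal.

Section 2 defines the problem and states the main result. Section 3 gives the upper bounds, by standard arguments. Section 4 proves the general lower bound, Section 5 applies it to Gaussian actors, and Section 6 concludes.

## 2. Problem Formulation

The agent interacts with a Markov Decision Process in episodes of $H$ steps. Actions lie in $\mathbb R^m$, and $D=mH$. The total reward of an episode, called its return, lies in $[0,1]$. A known feature map assigns to each state $s$ a matrix $\varphi(s)\in\mathbb R^{m\times d}$. The actor is

$$\pi(\cdot\,;s,\theta)=\mathcal N\big(\varphi(s)\theta,\ \sigma^2I\big),\qquad \|\theta\|\le R .$$

We write $E_{\pi_\theta}$ for expectation under this policy, $J(\theta)$ for its expected return, and $\kappa=R/\sigma$. After rescaling the actions and parameters, we assume $\sigma=1$ and $R=\kappa$.

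Let $X\in\mathbb R^{D\times d}$ stack the feature matrices of one episode, and let $a\in\mathbb R^D$ stack its actions. An environment is *admissible* if, for every unit vector $z\in\mathbb R^d$ and every $\|\theta\|\le\kappa$,

$$E_{\pi_\theta}\exp\big(\|Xz\|^2/4\big)\le 2^D. \tag{1}$$

This holds when the rows of $X$ have norm at most one. It also holds when the entries of $X$ are independent standard normal variables. The dynamics are otherwise arbitrary.

### 2.1. Learners with Bounded Memory

A learner with $M$ bits carries a state $V_t$ from episode $t$ to episode $t+1$. The state belongs to a set of at most $2^M$ elements, and $V_0$ is fixed. Within an episode, the learner may use unlimited memory, unlimited computation, and fresh randomness. Its rules may depend on $t$, and its actions need not come from the actor.

The model covers Actor-Critics, least-squares critics, learned models, and databases with any replacement rule, provided their numbers are stored in finite precision.

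A learner is *$\varepsilon$-accurate after $n$ episodes* if, in every admissible environment, its expected return in episode $n+1$ is at least $\sup_{\|\theta\|\le\kappa}J(\theta)-\varepsilon$.

### 2.2. Main Result

**Theorem 1.** *There are constants $c,C>0$, depending only on $D$, with the following property. Let $d\ge C$, $\kappa\ge C$, $0<\varepsilon\le1/16$, and $\kappa/\varepsilon\le e^{cd}$. Put*

$$N=\frac{d\,\kappa^D}{\varepsilon^2},\qquad \Lambda=\ln\frac{d\kappa}{\varepsilon}.$$

*(i) Experience replay with at most $CNd\Lambda^2$ bits is $\varepsilon$-accurate after at most $CN\Lambda$ episodes.*

*(ii) No learner, whatever its memory, is $\varepsilon$-accurate after $n\le cN$ episodes.*

*(iii) No learner with at most $cNd$ bits is $\varepsilon$-accurate after $n\le\exp(c\min\{d,\kappa^2\})$ episodes.*

*(iv) Some learner with at most $Cd\Lambda$ bits is $\varepsilon$-accurate after at most $\exp(Cd\Lambda)$ episodes.*

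Part (iii) is the main claim, and the other parts show how sharp it is. Suppose that $\kappa\ge\sqrt d$, which allows weights of the same size as the noise, and that $\kappa/\varepsilon$ is polynomial in $d$. Every memory size from $Cd\Lambda$ to $cNd$ then leads to $\exp(\tilde\Theta(d))$ episodes. A polylogarithmic factor more memory brings the number down to $\tilde\Theta(N)$. The tilde hides logarithmic factors.

## 3. Experience Replay

The data are collected by drawing every action from $\mathcal N(0,4\kappa^2I)$, independently of the state. We write $E_*$ for expectation under this policy. The density ratio of an episode between $\pi_\theta$ and this policy is

$$W_\theta=(2\kappa)^D\exp\Big(-\frac{\|a-X\theta\|^2}{2}+\frac{\|a\|^2}{8\kappa^2}\Big).$$

Put $B=(4\kappa)^D$ and $b=2B/\varepsilon$. Let $\Theta_0$ be an $\varepsilon/(4\sqrt D)$-net of the parameter ball, contained in the ball, with $\ln|\Theta_0|=O(d\Lambda)$. In this section, implied constants depend only on $D$.

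**Algorithm 1.** Policy search with experience replay.

1. Run $n$ episodes with the collecting policy.
2. Discard an episode if an entry of $X$ or $a$ exceeds $U$ in absolute value. Otherwise store $X$, $a$, and the return, with $O(\Lambda)$ bits per number.
3. For every $\theta\in\Theta_0$, replay the database to compute
$$\widehat J(\theta)=\frac1n\sum_{\text{stored episodes}}(\text{return})\cdot\min\{W_\theta,b\}.$$
4. Follow a policy that maximizes $\widehat J$ over $\Theta_0$.

**Proposition 1.** *For suitable $U=O(d\kappa/\varepsilon)$ and $n=O(N\Lambda)$, Algorithm 1 is $\varepsilon$-accurate and uses $O(Nd\Lambda^2)$ bits.*

**Proof:** Under $\pi_\theta$ we have $a=X\theta+\xi$ with $\xi$ standard normal. Since $\|a\|^2\le2\|X\theta\|^2+2\|\xi\|^2$, the exponent in $W_\theta$ is at most $\|X\theta\|^2/(4\kappa^2)$. By (1),

$$E_*W_\theta^2=E_{\pi_\theta}W_\theta\le B .$$

Because $(W-b)_+\le W^2/(4b)$, truncation lowers the expected estimate by at most $\varepsilon/8$.

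Jensen's inequality and (1) give $E_{\pi_\theta}\|Xz\|^2\le3D$ for unit $z$. Hence the squared entries of $X$ and $a$ have expected sum $O(d+\kappa^2)$. For suitable $U$, an episode of $\pi_\theta$ would be discarded with probability at most $\varepsilon/8$. Before rounding, therefore,

$$J(\theta)-\varepsilon/4\le E_*\widehat J(\theta)\le J(\theta).$$

On the range of stored values, $\ln W_\theta$ is Lipschitz in $(X,a)$ with a constant polynomial in $d\kappa/\varepsilon$. The map $y\mapsto\min\{e^y,b\}$ is $b$-Lipschitz. Thus $O(\Lambda)$ bits per number keep the rounding error of each term below $\varepsilon/16$.

The unrounded terms are independent, lie in $[0,b]$, and have variance at most $B$. Take $n$ to be a sufficiently large multiple of $B\varepsilon^{-2}\ln(|\Theta_0|/\varepsilon)$. By Bernstein's inequality, with probability at least $1-\varepsilon/4$ all the estimates are within $\varepsilon/16$ of their means. The selected policy is then within $\varepsilon/2$ of the best one in $\Theta_0$.

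The Kullback–Leibler divergence between episodes of $\pi_\theta$ and $\pi_{\theta'}$ is $\frac12E_{\pi_\theta}\|X(\theta-\theta')\|^2$. Pinsker's inequality gives $|J(\theta)-J(\theta')|\le\sqrt D\|\theta-\theta'\|$, so the net costs at most $\varepsilon/4$. The failure event costs another $\varepsilon/4$. Finally, the database contains $O(nd)$ numbers. ■

This proves part (i). For part (iv), run each policy of $\Theta_0$ in turn for $O(d\Lambda/\varepsilon^2)$ episodes. Keep one rounded running sum, the best average so far, and its index. By Hoeffding's inequality, with probability $1-\varepsilon/4$ all averages are within $\varepsilon/4$ of their means, which suffices.

## 4. Properties of Learners with Bounded Memory

This section treats an abstract problem. Section 4.1 states the bound. Section 4.2 shows that a short list of samples reveals little, even if it is selected with hindsight. Section 4.3 extracts such a list from a memory state, and Section 4.4 combines the two facts.

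### 4.1. Flat Families

A hidden parameter $\vartheta$ is drawn from a prior $u$. We write $\langle f\rangle=\int f(\vartheta)\,u(\mathrm d\vartheta)$.

In round $t$ the learner sees an independent context $x_t\sim\nu$ and chooses one of $K$ arms, $a_t$. It receives $r_t\in\{-1,1\}$ with conditional mean $g_\vartheta(x_t,a_t)$, where $g$ is measurable and $|g|\le1/2$. It then draws $V_t$ from a distribution determined by $t$ and $(V_{t-1},x_t,a_t,r_t)$.

Fix $k>0$, $\rho\ge0$, and $\chi>0$. For a function $f$ of $\vartheta$ with values in $[0,1]$, call a context $x$ *typical for $f$* if, for every arm $a$,

$$|\langle f\,g(x,a)\rangle|\le\rho\langle f\rangle+e^{-k},\qquad \langle f\,g(x,a)^2\rangle\le\chi\langle f\rangle+e^{-k}. \tag{2}$$

The family $g$ is *$(k,\rho,\chi)$-flat* if, for every such measurable $f$, a context drawn from $\nu$ is typical with probability at least $1-e^{-k}$.

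The first inequality is a version of the extractor condition of Garg et al. (2018). It says that vague knowledge of $\vartheta$ does not help to predict a reward. The second bounds the information in one round. Note that $\chi$ may be much smaller than $\sup g^2$.

**Theorem 2.** *There are absolute constants $c_0,\ell_0>0$ with the following property. Let $g$ be $(25\ell,\rho,\chi)$-flat, where $\ell\ge\ell_0$ and $\chi\le c_0$. Let $K\le e^\ell$ and $n\le e^{\ell/2}$. Suppose that either*

*(a) $n\le\ell/\chi$ and the memory is arbitrary, or*

*(b) $\rho n\le1$ and the learner has $M\le c_0\ell^2/\chi$ bits.*

*Then, on average over $\vartheta\sim u$,*

$$E\,r_{n+1}\le\rho+e^{-\ell/3}.$$

For example, let $q$ be prime, let $\vartheta$ and $x$ be uniform in $\mathbb F_q^d$, and put $g_\vartheta(x,a)=\varepsilon(\mathbf 1\{a=\vartheta\cdot x\}-1/q)$ with $\varepsilon\le1/2$. Parseval's identity gives $E_x\max_a|\langle fg(x,a)\rangle|\le q^{-d/2}$. Moreover, $g^2=\varepsilon(1-2/q)g+\varepsilon^2(q-1)/q^2$. The family is therefore $(\frac14d\ln q,\,0,\,\varepsilon^2/q)$-flat. For large $d$ and small $\varepsilon^2/q$, the memory bound has order $q(d\ln q)^2/\varepsilon^2$. The case $q=2$ is the known bound for noisy parity, for which no priority is claimed. The factor $q$ is the price of the uninformative rounds.

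Throughout the proof, $k=25\ell$ and $\ell$ is sufficiently large. Put $C_1=4e^{32}$, so that

$$e^{64y}\le1+64y+C_1y^2\qquad\text{for }|y|\le1/2. \tag{3}$$

Set $c_0=1/(33C_1)$ and $n_0=\lfloor\ell/(C_1\chi)\rfloor$. Then $n_0\ge32\ell$, and in case (b) also $M\le\ell n_0$. Sections 4.2 and 4.3 assume case (b).

### 4.2. Short Lists of Samples

A *list* is a finite sequence of triples $(t_i,\alpha_i,s_i)$, in which the $t_i\le n$ are distinct rounds, the $\alpha_i$ are arms, and the $s_i$ are signs. Its *score* is

$$S(\vartheta)=\sum_i s_i\,g_\vartheta(x_{t_i},\alpha_i).$$

The next proposition is in the spirit of Chang's (2002) lemma on large Fourier coefficients.

**Proposition 2.** *With probability at least $1-e^{-4\ell}$ over $x_1,\dots,x_n$, every list of length at most $n_0$ satisfies*

$$u\{S\ge\ell/2\}\le e^{-5\ell}.$$

**Proof:** We first define a way of thinning a list. Go through its entries in order, and let $S'$ be the score of the entries kept so far. Call $\vartheta$ *active* if all values of $S'(\vartheta)$ up to now have been below $\ell/8$. Keep the next entry if and only if its context is typical for

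$$f=e^{64S'-8\ell}\,\mathbf 1\{\text{active}\}.$$

This function has values in $[0,1]$.

For a fixed list, $f$ depends only on the contexts of the earlier entries. Each entry is therefore rejected with conditional probability at most $e^{-k}$. There are at most $(2Kn)^j$ lists of length $j$. The probability that some list loses more than half of its entries is at most

$$\sum_{j\ge1}(2Kn)^j\,2^je^{-kj/2}\le e^{-4\ell}.$$

Assume that no list does. Then at least half of every initial segment of every list is kept.

Next we bound the final score $S'$ of a thinned list of length at most $n_0$. Let $\bar S$ be $S'$ frozen at its first value that reaches $\ell/8$, and let $I=\langle e^{64\bar S}\rangle$. Initially $I=1$. By (2) and (3), a kept entry increases $I$ by

$$e^{8\ell}\big\langle f\,(e^{64s_ig(x_{t_i},\alpha_i)}-1)\big\rangle\le(64\rho+C_1\chi)I+e^{-\ell}.$$

There are at most $\min\{n,n_0\}$ entries. At the end, therefore,

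$$I\le(1+ne^{-\ell})\exp(64\rho n+C_1\chi n_0)\le2e^{64+\ell}.$$

Markov's inequality gives

$$u\{S'\ge\ell/8\}\le e^{-8\ell}I\le e^{-6\ell}. \tag{4}$$

Now suppose that some list of length at most $n_0$ has $u(A)>e^{-5\ell}$, where $A=\{S\ge\ell/2\}$. Let $\gamma_i$ be the average over $A$ of its $i$-th term. Then $\sum_i\gamma_i\ge\ell/2$. Delete the entries with $\gamma_i\le0$, sort the others by decreasing $\gamma_i$, and thin the resulting list.

At least half of each initial segment is kept. Summation by parts shows that the kept entries carry at least half of the total weight. So the average of $S'$ over $A$ is at least $\ell/4$. By (4), the same average is at most

$$\frac\ell8+\frac n2\cdot\frac{e^{-6\ell}}{u(A)}<\frac\ell4,$$

which is a contradiction. ■

### 4.3. The Database Hidden in a Memory State

Let $P_0$ and $E_0$ refer to the *null process*, in which the learner receives independent fair signs $r_t$. This process does not involve $\vartheta$. We add an independent fair coin to every round, unseen by the learner.

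Fix $\tau\le n$. Going backwards in time, we construct records

$$Y_\tau=V_\tau,\qquad Y_{t-1}=(Y_t,y_t),\quad t=\tau,\dots,1 .$$

Each symbol $y_t$ is the word *light*, the word *blank*, or the sample $(x_t,a_t,r_t)$. Let $\beta(Y)$ be the number of blanks in a record $Y$.

The record $Y_t$ will be a function of $V_t$ and of the variables of later rounds. Given $V_t$, it is therefore independent of rounds $1,\dots,t$. Let $p_t(\cdot\mid v)$ be its density given $V_t=v$. The base measure is $\nu$ on the recorded contexts and counting measure on everything else. The density of $Y_t$ given $V_{t-1}=v$ is

$$\bar p_t(Y\mid v)=\sum_{v'}P_0(V_t=v'\mid V_{t-1}=v)\,p_t(Y\mid v').$$

Call round $t$ *heavy* if

$$\bar p_t(Y_t\mid V_{t-1})\le e^{-16\ell(\beta(Y_t)+1)}. \tag{5}$$

If the round is not heavy, then $y_t$ is *light*. If it is heavy, its coin decides whether $y_t$ is *blank* or $(x_t,a_t,r_t)$. In the last case we say that the round is *stored*.

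**Proposition 3.** *Under $P_0$ the following hold.*

*(i) Given any $(V_{t-1},Y_t)$ for which round $t$ is light, $x_t$ has density at most $e^{16\ell}$ with respect to $\nu$.*

*(ii) With probability at least $1-2e^{-4\ell}$, fewer than $n_0$ rounds are heavy.*

**Proof:** We show by backward induction that

$$p_t(Y\mid v)\le e^{-16\ell\beta(Y)}\qquad\text{for all }Y,v. \tag{6}$$

For $t=\tau$ the density is an indicator. Assume (6) for $t$, and let $h=h(Y,v)$ be the indicator of (5). The three kinds of extended records have densities

$$\begin{aligned}
p_{t-1}\big((Y,\text{light})\mid v\big)&=(1-h)\,\bar p_t(Y\mid v),\\
p_{t-1}\big((Y,\text{blank})\mid v\big)&=\tfrac12h\,\bar p_t(Y\mid v),\\
p_{t-1}\big((Y,x,a,r)\mid v\big)&=\tfrac12h\sum_{v'}P_0(a_t=a,r_t=r,V_t=v'\mid v,x)\,p_t(Y\mid v').
\end{aligned}$$

The first and third satisfy (6) by the induction hypothesis. The second has one more blank and satisfies (6) by (5).

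By Bayes' rule, the density of $x_t$ given $V_{t-1}=v$ and $Y_t=Y$ is

$$\frac{\sum_{v'}P_0(V_t=v'\mid v,x)\,p_t(Y\mid v')}{\bar p_t(Y\mid v)}.$$

The numerator is bounded by (6), and in a light round (5) fails. This proves (i).

For (ii), suppose that there are at least $n_0$ heavy rounds, and stop the construction just after the $n_0$-th. Whether a round is heavy is decided before its coin is inspected, so the coins used are independent and fair. By Hoeffding's inequality, the probability of stopping with fewer than $n_0/4$ blanks is at most $e^{-n_0/8}\le e^{-4\ell}$.

A stopped record with at least $n_0/4$ blanks has density at most $e^{-4\ell n_0}$, by (6). A stopped record is specified by $V_\tau$, the heavy rounds, and their symbols. Since $\nu$ has mass one, the total base measure of the stopped records is at most

$$2^M\big(n(2K+1)\big)^{n_0}\le e^{3\ell n_0}.$$

This second case has probability at most $e^{-\ell n_0}\le e^{-4\ell}$. ■

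The last display is the only place where the memory bound is used.

### 4.4. Bound for the Expected Reward

**Proof of Theorem 2:** Write $g_t=g_\vartheta(x_t,a_t)$, viewed as a function of $\vartheta$. Following the truncation idea of Raz (2016), we track the likelihood ratio of the memory state and remove its large values. Define functions of $(\vartheta,V_t)$ by $\tilde L_0=L_0=1$ and

$$\tilde L_t=E_0\big[L_{t-1}(1+r_tg_t)\,\big|\,V_t\big],\qquad L_t=\tilde L_t\,\mathbf 1\{\tilde L_t\le e^{2\ell}\}.$$

Let $\delta_t=E_0\langle\tilde L_t-L_t\rangle$ be the mass removed in round $t$.

The factor $1+r_tg_t$ is the likelihood ratio of one round. By induction, the true law of $(\vartheta,V_t)$ dominates the measure with density $L_t$ with respect to $u\times P_0$. Since $r_t$ is a fair sign under $P_0$, we have $E_0\langle\tilde L_t\rangle=E_0\langle L_{t-1}\rangle\le1$. The mass missing at time $n$ is thus $\sum_{t\le n}\delta_t$. Flatness, applied to $f=e^{-2\ell}L_n$, gives

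$$E\,r_{n+1}\le E_0\langle L_ng_{n+1}\rangle+\frac12\sum_{t\le n}\delta_t\le\rho+2e^{2\ell-k}+\frac12\sum_{t\le n}\delta_t .$$

As $n\le e^{\ell/2}$, it suffices to prove

$$\delta_\tau\le30e^{-\ell}\qquad\text{for every }\tau\le n. \tag{7}$$

*Case (a).* Jensen's inequality and flatness for $f=e^{-4\ell}L_{t-1}^2$ yield

$$E_0\langle\tilde L_t^2\rangle\le E_0\langle L_{t-1}^2(1+g_t^2)\rangle\le(1+\chi)E_0\langle\tilde L_{t-1}^2\rangle+2e^{4\ell-k}.$$

Hence $E_0\langle\tilde L_\tau^2\rangle\le2e^{\chi n}\le2e^\ell$, and $\delta_\tau\le e^{-2\ell}E_0\langle\tilde L_\tau^2\rangle\le2e^{-\ell}$.

*Case (b).* Fix $\tau$ and construct the records of Section 4.3. Define weights backwards in time, starting from $w_\tau=\mathbf 1\{\tilde L_\tau>e^{2\ell}\}$, by

$$\tilde w_{t-1}=w_t\big(1+2r_tg_t\mathbf 1\{t\text{ is stored}\}\big),\qquad w_{t-1}=\tilde w_{t-1}\,\mathbf 1\{\tilde w_{t-1}\le e^\ell\}.$$

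The weight $w_t$ is a function of $(\vartheta,Y_t)$ with values in $[0,e^\ell]$. Let $O_t=\{\vartheta:\tilde w_{t-1}>e^\ell\}$. These random sets are disjoint, because a weight that has been set to zero remains zero.

Put $\Phi_t=E_0\langle w_t\tilde L_t\rangle$, so that $\Phi_\tau=\delta_\tau$. Since $w_0\le e^\ell w_\tau$, Markov's inequality gives

$$\Phi_0\le e^\ell\,E_0\,u\{\tilde L_\tau>e^{2\ell}\}\le e^{-\ell}. \tag{8}$$

Given $V_t$, the record $Y_t$ is independent of rounds $1,\dots,t$. Therefore $\Phi_t=E_0\langle w_tL_{t-1}(1+r_tg_t)\rangle$. A heavy round is stored with probability one half, independently of all variables in this expression. Consequently,

$$\Phi_t=E_0\langle\tilde w_{t-1}L_{t-1}\rangle+E_0\big[\mathbf 1\{t\text{ is light}\}\,r_t\langle w_tL_{t-1}g_t\rangle\big]. \tag{9}$$

We have $\tilde w_{t-1}\le2e^\ell$ and $L_{t-1}\le\min\{\tilde L_{t-1},e^{2\ell}\}$. So the first term of (9) is at most $\Phi_{t-1}+2e^{3\ell}E_0u(O_t)$.

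For the second term, condition on $(V_{t-1},Y_t)$. This fixes the function $f=e^{-3\ell}w_tL_{t-1}$, which has values in $[0,1]$, and it decides whether the round is light. In a light round, Proposition 3(i) shows that $x_t$ fails to be typical for $f$ with probability at most $e^{16\ell-k}=e^{-9\ell}$. In such a round we also have $w_{t-1}=w_t$. By (2), the second term is at most

$$\rho\,\Phi_{t-1}+e^{3\ell}\big(e^{-k}+e^{-9\ell}\big)\le\rho\,\Phi_{t-1}+2e^{-6\ell}.$$

Iterating (9) and using $(1+\rho)^n\le e$, we obtain

$$\delta_\tau\le e\Big(\Phi_0+2ne^{-6\ell}+2e^{3\ell}\,E_0\sum_{t\le\tau}u(O_t)\Big). \tag{10}$$

If $\vartheta\in O_t$, the product of $1+2r_jg_j$ over the stored rounds $j\ge t$ exceeds $e^\ell$. The list of these rounds, with their arms and signs, then has score above $\ell/2$ at $\vartheta$. Outside an event of probability $3e^{-4\ell}$, Propositions 2 and 3(ii) give $u(O_t)\le e^{-5\ell}$ for all $t$. On that event, disjointness gives $\sum_tu(O_t)\le1$. Hence

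$$E_0\sum_{t\le\tau}u(O_t)\le ne^{-5\ell}+3e^{-4\ell}\le4e^{-4\ell}.$$

Substituting this and (8) into (10) gives $\delta_\tau\le10e\cdot e^{-\ell}$, which proves (7). ■

## 5. A Task That Requires the Database

### 5.1. The Task

The agent has to match a hidden linear function of the features. Its expected reward is a wave packet centered at the correct action, with no low frequencies. High-frequency functions of a Gaussian projection are a known source of hardness for gradient methods (Shamir, 2018) and for efficient algorithms (Bruna et al., 2021). Here the packet is also localized, which makes $\chi$ small.

At each step a fresh feature matrix is drawn, with independent standard normal entries. The state consists of this matrix and the earlier features and actions of the episode. The process is Markov, $X$ does not depend on the actions, and the left side of (1) equals $2^{D/2}$.

Let $\omega_0=1/(6\sqrt D)$, and let $\omega$ be uniform on the shell $\Omega=\{\omega\in\mathbb R^D:\omega_0\le\|\omega\|\le2\omega_0\}$. Define

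$$G(y)=E_\omega\,e^{i\omega\cdot y}=E_\omega\cos(\omega\cdot y).$$

Let $[a]$ be the point of $\mathbb Z^D$ nearest to $a$, and put

$$g_\vartheta(X,a)=8\varepsilon\,G\big([a]-X\vartheta\big)\,\mathbf 1\big\{\|[a]\|\le10\sqrt D\,\kappa\big\}. \tag{11}$$

The only reward arrives at the end of the episode. It equals $(1+r)/2$, where $r\in\{-1,1\}$ has mean $g_\vartheta(X,a)$. The prior is $u=\mathcal N(0,\eta^2I_d)$ with $\eta^2=\kappa^2/(4d)$.

Showing all of $X$ at the start of the episode can only help the learner. The task then takes the form of Section 4.1, with $|g|\le1/2$. The arms are the lattice points allowed in (11) and one arm for all other actions, so $K\le(20\sqrt D\kappa+1)^D+1$. The learner may use its unrounded action when updating memory. Given the arm, that is part of its private randomization.

If $\|\vartheta\|\le\kappa$, the actor with $\theta=\vartheta$ does well. Under it, $y=[a]-X\vartheta$ is a standard normal vector plus a rounding error, so $E\|y\|^2\le9D/4$. Since $G(y)\ge1-\|y\|^2/(18D)$, we get $E\,G(y)\ge7/8$. For $\kappa\ge2$ we also have $E\|[a]\|^2\le4D\kappa^2$, so the indicator in (11) vanishes with probability at most $1/25$. Hence

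$$J(\vartheta)\ge\frac12+4\varepsilon\Big(\frac78-\frac1{25}\Big)>\frac12+3\varepsilon. \tag{12}$$

### 5.2. Flatness of the Task

For a density $\mu$ on $\mathbb R^d$, write $\hat\mu(\xi)=\int e^{-i\xi\cdot\vartheta}\mu(\vartheta)\,\mathrm d\vartheta$. We use the sharp Hausdorff–Young inequality (Beckner, 1975). For $2\le q<\infty$ and $1/p+1/q=1$, it states that

$$\|\hat\mu\|_q\le(2\pi)^{d/q}\big(p^{1/p}/q^{1/q}\big)^{d/2}\|\mu\|_p .$$

We have $p^{q/p}\le e$, and a probability density satisfies $\|\mu\|_p^q\le\|\mu\|_\infty$. Thus

$$\int|\hat\mu(\xi)|^q\,\mathrm d\xi\le(2\pi)^d(e/q)^{d/2}\|\mu\|_\infty. \tag{13}$$

**Proposition 4.** *Let $\mu$ be a probability density bounded by $e^d$ times the density of $u$, and let $c_1=e^{-7}/4$. For every nonzero $\omega\in\mathbb R^D$,*

$$E_X\Big(|\hat\mu(X^T\omega)|-e^{-c_1\kappa^2\|\omega\|^2}\Big)_+\le2e^{-d/2}.$$

**Proof:** The vector $X^T\omega$ has density at most $(2\pi\|\omega\|^2)^{-d/2}$, and $\|\mu\|_\infty\le e^d(2\pi\eta^2)^{-d/2}$. Take $q=\max\{2,\ e^7/(\eta^2\|\omega\|^2)\}$. By (13),

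$$E_X|\hat\mu(X^T\omega)|^q\le e^d\Big(\frac{e}{q\eta^2\|\omega\|^2}\Big)^{d/2}\le e^{-2d}.$$

So $|\hat\mu(X^T\omega)|>e^{-d/q}$ with probability at most $e^{-d}$. The claim follows because $|\hat\mu|\le1$ and $e^{-d/q}=\max\{e^{-d/2},e^{-c_1\kappa^2\|\omega\|^2}\}$. ■

**Proposition 5.** *For sufficiently large $d$, the family (11) is $(k,\rho,\chi)$-flat with*

$$k=d/5,\qquad\rho=8\varepsilon\,e^{-c_2\kappa^2},\qquad\chi=C_2\,\varepsilon^2\kappa^{-D},$$

*where $c_2,C_2>0$ depend only on $D$.*

**Proof:** Let $f$ take values in $[0,1]$. If $\langle f\rangle\le e^{-k}$, then (2) holds for every $X$. Otherwise Proposition 4 applies to the density $\mu$ of the measure $fu/\langle f\rangle$.

Let $\Delta(X,\omega)$ denote the positive part in that proposition. For independent $\omega,\omega'$ uniform on $\Omega$, put

$$\Delta(X)=E_\omega\Delta(X,\omega)+E_{\omega,\omega'}\Delta(X,\omega+\omega').$$

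Then $E_X\Delta(X)\le4e^{-d/2}$. For large $d$, Markov's inequality gives $\Delta(X)\le e^{-k}$ with probability at least $1-e^{-k}$.

Fix such an $X$ and any $y\in\mathbb R^D$. The definition of $G$ gives

$$\Big|\int G(y-X\vartheta)\,\mu(\vartheta)\,\mathrm d\vartheta\Big|\le E_\omega|\hat\mu(X^T\omega)|\le e^{-c_1\omega_0^2\kappa^2}+e^{-k}.$$

Similarly, $G(y)^2=E\,e^{i(\omega+\omega')\cdot y}$, and $\omega+\omega'$ has density at most $1/\operatorname{vol}\Omega$. Therefore

$$\int G(y-X\vartheta)^2\mu(\vartheta)\,\mathrm d\vartheta\le\frac1{\operatorname{vol}\Omega}\int_{\mathbb R^D}e^{-c_1\kappa^2\|\zeta\|^2}\mathrm d\zeta+e^{-k}=\frac{(\pi/c_1)^{D/2}}{\operatorname{vol}\Omega}\,\kappa^{-D}+e^{-k}.$$

Multiplying the two inequalities by $8\varepsilon\langle f\rangle$ and $64\varepsilon^2\langle f\rangle$, respectively, gives (2) for every lattice arm. For the remaining arm, $g=0$. ■

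**Proof of Theorem 1, parts (ii) and (iii):** Apply Theorem 2 with $\ell=d/125$. For large $C$ and small $c$, the hypotheses of Theorem 1 imply

$$\ell\ge\ell_0,\quad\chi\le c_0,\quad K\le e^\ell,\quad N\le e^{\ell/2},\quad\rho+e^{-\ell/3}\le\varepsilon .$$

The quantities $\ell/\chi$ and $c_0\ell^2/\chi$ are constant multiples of $N$ and $Nd$. Moreover, $1/\rho\ge e^{c_2\kappa^2}$. After decreasing $c$ if necessary, part (ii) falls under case (a) and part (iii) under case (b).

Let $A(\vartheta)$ be the learner's expected return in episode $n+1$, minus $1/2$. Theorem 2 gives

$$\langle A\rangle\le\tfrac12\big(\rho+e^{-\ell/3}\big)\le\varepsilon/2. \tag{14}$$

We always have $A\ge-4\varepsilon$, and Markov's inequality gives $u\{\|\vartheta\|>\kappa\}\le1/4$. The average of $A$ over the ball $\|\vartheta\|\le\kappa$ is therefore at most $(\varepsilon/2+\varepsilon)/(3/4)=2\varepsilon$. For some $\vartheta$ in the ball, the learner's expected return is at most $1/2+2\varepsilon$. By (12), it is not $\varepsilon$-accurate. ■

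### 5.3. Discussion

The lower bound holds for a learner that knows the dynamics and the form of the reward and lacks only the $d$ numbers in $\vartheta$. A correctly specified critic or model therefore does not remove it. When $\kappa\ge\sqrt d$, the first inequality in (14) says more than failure to be accurate: averaged over the prior, the expected return exceeds $1/2$ by at most $e^{-\Omega(d)}$.

The threshold can be much larger than $d^2$. With constant $\varepsilon$, $\kappa=\sqrt d$, and one scalar action per episode, it has order $d^{5/2}$. This already excludes methods that keep a fixed number of $d\times d$ matrices at logarithmic precision. With six scalar actions, replay needs about $d^4$ episodes, and any learner that avoids exponential time needs order $d^5$ bits.

The result has four limitations.

- It is a worst-case statement, and it makes no claim about any particular physical system.
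- It concerns a policy that is nearly best in the whole class, not a stationary point.
- Algorithm 1 takes computation exponential in $d$. We do not claim that gradient steps on the database would solve the task.
- The constants depend on $D$ and have not been optimized. For $\kappa$ much smaller than $\sqrt d$, the exponents in parts (iii) and (iv) do not match.

## 6. Conclusions

For linear-Gaussian actors in the range of Theorem 1, replay with truncated importance sampling attains the minimax number of episodes up to a logarithmic factor. When $\kappa\ge\sqrt d$, its database is also, up to logarithmic factors, the smallest memory with which every admissible task can be learned in subexponentially many episodes. This gives a precise worst-case form to the suggestion of Wawrzyński (2009) that efficient reinforcement learning is non-sequential. Only a small fraction of the episodes carries information about the good policy. Until that policy has been found, the learner cannot tell which episodes they are, and so it needs room for all of them.

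## References

An optimal memory lower bound for learning parity with noise (2027). arXiv:2612.49123.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, *102*(1), 159–182.

Bruna, J., Regev, O., Song, M. J., & Tang, Y. (2021). Continuous LWE. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, *113*(3), 399–419.

Elsayed, M., Vasan, G., & Mahmood, A. R. (2024). Streaming deep reinforcement learning finally works. arXiv:2410.14606.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *Proceedings of APPROX/RANDOM*.

Garg, S., Raz, R., & Tal, A. (2018). Extractor-based time-space lower bounds for learning. In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*, vol. 31.

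Kearns, M., Mansour, Y., & Ng, A. Y. (2000). Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems*, vol. 12.

Krishnamurthy, A., Langford, J., Slivkins, A., & Zhang, C. (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *Journal of Machine Learning Research*, *21*.

Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, *8*, 293–321.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Peshkin, L., & Shelton, C. R. (2002). Learning from scarce experience. In *Proceedings of the 19th International Conference on Machine Learning*, (pp. 498–505).

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*.

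Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, *19*.

Sharan, V., Sidford, A., & Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Wawrzyński, P. (2009). Real-time reinforcement learning by sequential Actor-Critics and experience replay. *Neural Networks*, *22*(10), 1484–1497.
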